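\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand\mc{\mathcal}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\KL{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\title{Noisy Nonadaptive Group Testing with Binary Splitting: Proof of Li--Mazumdar's Conjecture and the Exact Cost of False Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binary splitting finds $K$ defective items out of $N$ with $\mc O(K\log N)$ nonadaptive tests and $\mc O(K\log N)$ decoding time, provided that no positive test is misread. When false negatives occur at a constant rate, the known splitting schemes with $\mc O(K\log N)$ tests need time $K^{1+\epsilon}$, and Li and Mazumdar conjectured that this is unavoidable. We prove their conjecture for $K=\Theta(N^\alpha)$, $0<\alpha<1$, and determine the trade-off behind it. (1) If the decoder may examine $BK\log K$ nodes of the tree, the optimal number of tests over all splitting designs and all decoders is $(1+o(1))\,e\kappa K\log^2K/(\Delta\log B)$, whenever $B\to\infty$ and $\Delta\log B=o(\log K)$. Here $\kappa$ is an explicit function of $\alpha$, and $\Delta$ is the relative entropy of a negative test with respect to a positive one. (2) The number of tests and the number of examined nodes can both be $\mc O(K\log N)$ if and only if the false negative probability is $K^{-\Omega(1)}$. (3) For the design of Price, Scarlett and Tan with enough repetitions, we find the exact exponent of the optimal decoding complexity. The lower bounds allow the decoder unlimited computation, free access to all outcomes, and any order of search.
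\end{abstract}

\section{Introduction}
\emph{Group Testing (GT)} asks for the $K$ defective items in a population of $N$, using tests that report whether a chosen pool contains a defective. It goes back to Dorfman's proposal for screening blood samples \cite{Dor43}, and \cite{AJS19} surveys its later uses. We study \emph{nonadaptive probabilistic} GT: all pools are fixed in advance, and the defective set must be recovered exactly with high probability. Throughout, $K=\Theta(N^\alpha)$ with $0<\alpha<1$, so that $\Theta(K\log N)$ tests are necessary and sufficient.

The \emph{fast binary splitting} method of Price and Scarlett \cite{PS20} and Cheraghchi and Nakos \cite{CN20} attains this order in decoding time as well. It arranges the items as the leaves of a binary tree, hashes the nodes of each level into $\mc O(K)$ tests, and prunes the tree from the top. Wang, Gabrys and Guruswami \cite{WGG23} sharpened its constants.

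False positives do this method little harm. A false negative, however, leads the decoder to prune a branch that holds a defective. Price, Scarlett and Tan \cite{PST23} repaired this by looking several levels ahead, which gives $\mc O(\epsilon^{-1}K\log N)$ tests and time $\mc O((K\log N)^{1+\epsilon})$ for fixed $\epsilon>0$. Li and Mazumdar \cite{LM24} lowered the time to $\mc O(\epsilon^{-2}K^{1+\epsilon})$. They also reached $\mc O(\epsilon^{-1}K\log N)$ for both quantities when the false negative probability is $\mc O(K^{-\epsilon})$. Their paper ends with a conjecture: at a constant false negative rate, a binary splitting decoder that misses no defective has to search at least $K$ subtrees to a depth of order $\log K$, so time $K^{1+\epsilon}$ cannot be avoided. We know of no earlier nontrivial lower bound on the decoding complexity of these designs. Schemes built on codes rather than trees \cite{CJBJ17,BCS21,GW23} offer other trade-offs, and our lower bounds do not concern them.

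We prove the conjecture and find the optimal trade-off. A \emph{splitting design} may use an arbitrary test matrix at each level of the tree, with the columns assigned to the nodes at random. The decoder pays only to \emph{examine} a node, that is, to look up its tests. Let $M^*(D)$ be the least number of tests with which a decoder examining $D$ nodes can succeed. Let $\rho$ and $\rho'$ be the false positive and false negative probabilities, and put
\begin{equation}\label{eq:defs}
\Delta:=\rho\log\frac{\rho}{1-\rho'}+(1-\rho)\log\frac{1-\rho}{\rho'},\qquad
\kappa:=\int_1^{\min\{2,1/\alpha\}}(2-u)\,du,\qquad
\Gamma:=\frac{e\kappa}{\Delta}K\log^2K .
\end{equation}
In particular, $\kappa=1/2$ for $\alpha\le1/2$. Writing $D=BK\log K$, we show that
\[
M^*(D)=(1+o(1))\frac{\Gamma}{\log B}\qquad\text{if }B\to\infty\text{ and }\Delta\log B=o(\log K),
\]
and that for all $B$ above a constant,
\[
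M^*(D)=\Theta\left(K\log N+\frac{K\log^2K}{\log(1/\rho')\,\log B}\right).
\]
So the factor $\epsilon^{-1}$ in the first result of \cite{LM24} is necessary, and so is the hypothesis on $\rho'$ in the second. We also show that the optimal decoding complexity of the design in \cite{PST23,LM24}, with enough repetitions, is $K^{1/(1-\mu)+o(1)}$ for an explicit $\mu\in(0,1)$.

The table compares the results for a fixed channel with $\rho'>0$. In the last two columns, $o_\epsilon(1)$ vanishes as $\epsilon\to0$.
\begin{center}
\small
\begin{tabular}{|c||c|c|c|c|}
\hline
 & \cite{PST23} & \cite{LM24} & New scheme & New lower bound\\
\hline
Tests & $\mc O(\epsilon^{-1}K\log N)$ & $\mc O(\epsilon^{-1}K\log N)$ & $(1+o_\epsilon(1))\frac{e\kappa}{\Delta\epsilon}K\log K$ & $(1-o_\epsilon(1))\frac{e\kappa}{\Delta\epsilon}K\log K$\\
\hline
Decoding & $\mc O((K\log N)^{1+\epsilon})$ & $\mc O(\epsilon^{-2}K^{1+\epsilon})$ & $K^{1+\epsilon}$ & $K^{1+\epsilon}$\\
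\hline
\end{tabular}
\end{center}

The obstruction is a birthday effect. About $K^2/2^a$ pairs of defectives have paths that separate at level $a$. Suppose that one member of such a pair meets a run of false negatives just after the separation. The decoder finds the other member, and cannot tell which of about $K$ side branches hides the missing one. It must either collect $\log(K^2/2^a)$ nats of evidence against these branches within the next $r$ levels, or search many of them to depth $r$. One test gives an average branch at most $\Delta/(eK)$ nats. Summing over windows of $r$ levels gives $\Gamma/(r\log2)$ tests.

The closest earlier lower bounds concern sequential decoding of tree codes, where bursts of noise force a heavy-tailed amount of work \cite{JB67,Ari96}, and the search for one target in a tree with noisy advice \cite{BFKR}. Both involve a single hidden path, whereas our bound comes from collisions among many. Counting items that the tests fail to expose is a standard route to GT converses \cite{MT11,CGHL21}. Our decoders ignore tests that are already explained by other defectives, an idea taken from the DD algorithm \cite{ABJ14} and from SPEX \cite{CHH24}. Testing only every $r$-th level is a form of the non-binary splitting discussed in \cite{PST23}.

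\textbf{Outline.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} proves the lower bound, Theorem~\ref{thm:lower}. Section~\ref{sec:upper} gives the matching scheme and ends with the trade-off, Theorem~\ref{thm:main}, and the conjecture, Corollary~\ref{cor:conj}. Section~\ref{sec:uniform} treats the design of \cite{PST23,LM24} and ends with Theorem~\ref{thm:uniform}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Group Testing}
Let $N=2^n$, and let the defective set $S$ be a uniformly random $K$-subset of the items. (A uniformly random set of size at most $K$, as in \cite{LM24}, has size $K$ with probability $1-o(1)$.) A test is \emph{truly positive} if it contains a defective, and \emph{truly negative} otherwise. Independently across tests, a truly negative test reads $1$ with probability $\rho\ge0$, and a truly positive test reads $0$ with probability $\rho'>0$. These probabilities may depend on $N$, subject to $\rho+\rho'\le1-\sigma$ for a constant $\sigma>0$.

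Implicit constants may depend on $\alpha$, $\sigma$ and other parameters declared to be fixed. The abbreviation w.h.p.\ means with probability $1-o(1)$ as $N\to\infty$. We write $\log$ for the natural logarithm and $\KL$ for relative entropy, so $\Delta=\KL(\rho\|1-\rho')$. Pinsker's inequality and \eqref{eq:defs} give
\begin{equation}\label{eq:Delta}
\max\{2\sigma^2,\ \sigma\log(1/\rho')-\log2\}\le\Delta\le\log(1/\rho'),
\qquad\text{hence}\qquad \Delta=\Theta(\log(1/\rho')).
\end{equation}

The items are the leaves of a complete binary tree whose level $\ell\in\{0,\dots,n\}$ has $2^\ell$ nodes. A node is identified with the set of leaves below it, and counts as its own ancestor and descendant. It is \emph{defective} if it contains a defective item. Two given defective items share their level-$\ell$ ancestor with probability at most $2^{-\ell}$. Therefore
\begin{equation}\label{eq:birthday}
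\E\,\#\{\text{defective items sharing their level-$\ell$ ancestor with another}\}\le K^2/2^\ell .
\end{equation}
The recurring notation is collected below.
\begin{center}
\begin{tabular}{|c|l|}
\hline
$M$, $M_\ell$ & Number of tests in total, and at level $\ell$\\ \hline
$D$ & Number of nodes examined\\ \hline
$S_\ell$ & Set of defective nodes at level $\ell$\\ \hline
$h_\ell$, $h_\ell^+$ & $\log(K^2/2^\ell)$ and its positive part\\ \hline
$\ell_0$ & $\lceil\log_2K\rceil$\\ \hline
$\Delta,\kappa,\Gamma$ & The quantities in \eqref{eq:defs}\\ \hline
\end{tabular}
\end{center}

\subsection{Background}
\subsubsection{Splitting designs and their decoders}
A \emph{splitting design} consists of a binary $M_\ell\times2^\ell$ matrix $G_\ell$ for each level $\ell$, together with independent uniformly random bijections $\pi_\ell$ from the nodes of level $\ell$ to the columns of $G_\ell$. All items of a node $v$ join the tests marked in column $\pi_\ell(v)$. The matrices are arbitrary. They may be random, independently of $S$ and the bijections, and $M_\ell=0$ is allowed.

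Matrices with i.i.d.\ columns give the designs of \cite{PS20,WGG23} and the noisy designs of \cite[Section 4]{PST23} and \cite[Sections 5 and 6]{LM24}. The leaf-trimming tests and extra levels of those papers are rows of $G_n$.

A \emph{decoder} receives all the matrices and all the outcomes for free. It \emph{examines} a node $v$ of level $\ell$ by asking for $\pi_\ell(v)$, and it has no other access to the bijections. This models the evaluation of a hash function. The decoder may be randomized, may compute without limit, and may examine nodes in any order. It must examine each item that it outputs. We define $M^*(D)$ as the least $M$ for which some splitting design has a decoder that examines at most $D$ nodes and outputs $S$ with probability at least $1/2$. Our bounds will show that the choice of $1/2$ is immaterial.

The lower bound also holds in a second model, which covers explicit hash functions. There the bijections are fixed and known. A \emph{level-by-level decoder} produces, for each $b$, a list $Q_b$ of level-$b$ nodes using only the outcomes of levels at most $b$. Nodes inspected while looking ahead count as part of these lists. The decoder succeeds if $S_b\subseteq Q_b$ for all $b$, and its cost is $D=\sum_b|Q_b|$.

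\subsubsection{Rounds, votes and checkpoints}\label{sec:rounds}
Fix $\zeta>0$, and let $w:=\lceil\zeta K\rceil$ and $q:=e^{-1/\zeta}$. A \emph{round} at level $\ell$ is a group of $w$ tests in which each node of that level is placed in one test, uniformly and independently.

We generate the noise by giving every test independent bits $\xi^0\sim\mathrm{Ber}(\rho)$ and $\xi^1\sim\mathrm{Ber}(1-\rho')$. The test reads $\xi^1$ if it is truly positive and $\xi^0$ otherwise. Let $\mc F$ consist of $S$, the placements of the defective nodes, and all these bits. Then $\mc F$ determines every outcome, and given $\mc F$ the placements of non-defective nodes are independent and uniform.

Put $q_\ell:=e^{-|S_\ell|/w}\ge q$. A round at level $\ell$ is \emph{regular} if each of the following holds to within $K^{-1/3}$:
\begin{itemize}
\item a fraction $q_\ell$ of its tests are truly negative;
\item a fraction $\rho q_\ell$ are truly negative and read $1$;
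\item a fraction $(1-\rho')(1-q_\ell)$ are truly positive and read $1$;
\item a fraction $1-\rho'$ have $\xi^1=1$.
\end{itemize}
Given $S$, each fraction is a function of $\mc O(K)$ independent variables with differences $\mc O(1/K)$, and its mean is within $\mc O(1/K)$ of the stated value. By McDiarmid's inequality, a round is irregular with probability $e^{-\Omega(K^{1/3})}$. Our designs have $\mc O(\log^2K)$ rounds, so w.h.p.\ all of them are regular.

Given $j$ rounds at its level, a node \emph{wins the vote} if at least a fraction $1-\rho'-\sigma q/2$ of its $j$ tests read $1$. The vote is \emph{wrong} if a defective node loses or a non-defective node wins. In a regular round, the test of a non-defective node reads $1$ with probability at most $1-\rho'-\sigma q+o(1)$ given $\mc F$. The test of a defective node reads $1$ with probability $1-\rho'-o(1)$ given $S$ and the noise bits. Under these respective conditionings, Hoeffding's inequality shows that the votes of different nodes are wrong independently, each with probability at most
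\begin{equation}\label{eq:vote}
\exp(-\sigma^2q^2j/4).
\end{equation}
A \emph{checkpoint} is a group of $\lceil8(\sigma q)^{-2}\log N\rceil$ rounds at one level. It uses $\mc O(K\log N)$ tests. The tree has fewer than $2N$ nodes, so w.h.p.\ no vote at any checkpoint is wrong.

\section{Lower bound: arbitrary splitting designs}\label{sec:lower}
We first show that a successful decoder cannot leave much likelihood unexplored. We then show that a window of levels with too few tests has many likely nodes at its bottom.

\subsection{What a successful decoder leaves unexplored}
Fix a level $b$. Let $Q_b$ be the set of level-$b$ nodes that have an examined descendant; for a level-by-level decoder, it is the list. A decoder that examines every defective item has $S_b\subseteq Q_b$.

For a non-defective node $x$ at level $b$, let $\mc N(x)$ be the set of truly negative tests of levels at most $b$ that contain $x$. Writing $y_t$ for the outcome of test $t$, define
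\[
L(x):=\prod_{t\in\mc N(x):\,y_t=0}\frac{\rho'}{1-\rho}\ \prod_{t\in\mc N(x):\,y_t=1}\frac{1-\rho'}{\rho}.
\]
If $\rho=0$, the second product is empty almost surely. This is the factor by which the likelihood of the outcomes of levels at most $b$ changes when $x$ is made defective.

\begin{lemma}\label{lem:inject}
In both decoder models,
\[
\E\Big[(|S_b|+1)\,\mathbf 1\{S_b\subseteq Q_b\}\sum_{x\notin Q_b}L(x)\Big]\le2^b,
\]
where the sum is over nodes of level $b$.
\end{lemma}
\begin{proof}
Condition on the matrices, on $\pi_\ell$ for $\ell\le b$, and on $k:=|S_b|$. Then $S_b$ is a uniform $k$-subset of level $b$. Let $y$ be the outcomes of levels at most $b$, and let $P(y\mid T)$ be their law when the set of defective level-$b$ nodes is $T$.

\emph{First, we simulate the decoder using only $y$ and questions of the form ``is $u\in S_b$?''.} For $u\in S_b$, the \emph{record} of $u$ lists the paths from $u$ to its defective leaves, written as binary strings relative to $u$. It also lists the columns assigned to the nodes of these paths below level $b$. By symmetry, the following hold.
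\begin{itemize}
\item The collection of $k$ records is independent of $(S_b,y)$, and it is matched to $S_b$ by a uniformly random bijection.
\item The outcomes of levels greater than $b$ depend only on this collection and on fresh noise.
\item At each level greater than $b$, the columns that occur in no record are matched to the non-defective nodes by a uniformly random bijection.
\end{itemize}
We can therefore draw in advance, independently of $(S_b,y)$, the records in a random order, the deeper outcomes, a random order of the unused columns of each deeper level, and the coins of the decoder. Call these data $\omega$.

Now run the decoder. Whenever it examines a node $v$ of level at least $b$, ask whether the level-$b$ ancestor of $v$ is in $S_b$. The $i$-th distinct node with answer yes receives the $i$-th record. If $v$ is below level $b$ and is new, it receives its recorded column when it lies on a recorded path, and the next unused column of its level otherwise. This procedure reveals the random bijections one value at a time, so it reproduces the joint law of $(S_b,y,Q_b)$. Here $Q_b$ is exactly the set of nodes asked about. A level-by-level decoder already has this form, with $\omega$ its coins.

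\emph{Next, we count.} Fix $\omega$ and $y$. For a $k$-set $T$, let $Q(T)$ be the set of nodes asked about when the answers come from $T$. Call $(T,x)$ \emph{admissible} if $T\subseteq Q(T)$ and $x\notin Q(T)$. For such a pair, the run with answers from $T\cup\{x\}$ is the same as the run with answers from $T$, and the nodes answered yes are exactly those of $T$. Thus $T\cup\{x\}$ determines the admissible pair $(T,x)$. Moreover, $P(y\mid T)L(x)=P(y\mid T\cup\{x\})$ whenever $P(y\mid T)>0$. Hence, for every $\omega$,
\[
\E\Big[\mathbf 1\{S_b\subseteq Q_b\}\sum_{x\notin Q_b}L(x)\Big]
\le\binom{2^b}{k}^{-1}\sum_y\sum_{|T'|=k+1}P(y\mid T')=\frac{2^b-k}{k+1}.\qedhere
\]
\end{proof}

Suppose that $b\ge(1+\eta)\log_2K$ for a fixed $\eta>0$. Then $|S_b|\ge K/2$ w.h.p.\ by \eqref{eq:birthday}. By Lemma~\ref{lem:inject} and Markov's inequality, w.h.p.\ either $S_b\not\subseteq Q_b$ or
\begin{equation}\label{eq:unexplored}
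\#\{x\notin Q_b:\ L(x)\ge\Lambda\}\le\frac{2^{b+1}\log K}{K\Lambda}\qquad\text{for all }\Lambda>0 .
\end{equation}

\subsection{Windows with too few tests}
Fix $\delta\in(0,1/2)$ and $\eta>0$. Let $1\le r\le\eta\log_2K$, and let $I$ be the set of integers $a$ with
\[
(1+\eta)\log_2K\le a\le\min\{2\log_2K,\,n\}-\eta\log_2K .
\]
For $a\in I$ we have $\eta\log K\le h_a\le\log K$. The \emph{window} of $a$ consists of the levels from $a$ to $b:=a+r-1$. Call $a$ \emph{deficient} if
\[
M_a+\dots+M_b\le(1-\delta)\,eKh_a/\Delta .
\]
Let $U_a$ be the set of non-defective level-$b$ nodes whose highest non-defective ancestor is at level $a$. Call $x\in U_a$ \emph{plausible} if $L(x)\ge e^{-(1-\delta/4)h_a}$.

\begin{lemma}\label{lem:plausible}
There is $c_0=c_0(\delta,\eta)>0$ such that the following holds when $\Delta\le c_0\log K$. Fix any matrices and bijections with $M\le K\log^3K$, and a deficient $a\in I$. Then w.h.p.\ at least $\delta^22^rK/300$ nodes of $U_a$ are plausible. The $o(1)$ error probability is uniform in the design, $a$ and $r$.
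\end{lemma}
\begin{proof}
Let $m:=(1-\delta/2)h_a/\Delta$. Then $m=\mc O(\log K)$, and $m\ge1$ if $c_0$ is small. Draw independent uniform items $s_1,s_2,\dots$ and let $S$ be the first $K$ distinct values. In particular, $s_1,\dots,s_K\in S$. Put $K':=\lceil(1-\delta/4)K\rceil$. In this proof, all tests belong to the window, so each is a union of level-$b$ nodes.

\emph{Step 1: many nodes lie in few truly negative tests.} Call a test \emph{small} if it contains at most a fraction $\log^2K/K$ of the items. By a union bound, w.h.p.\ every other test contains one of $s_1,\dots,s_{K'}$. Call a level-$b$ node \emph{crowded} if it lies in more than $K^{1/4}$ small tests. The fraction of crowded nodes is at most $MK^{-5/4}\log^2K=o(1)$.

Let $g_t$ be the fraction of level-$b$ nodes that lie in $t$ and are not crowded, and let
\[
Y:=\sum_{t\text{ small}}g_t\,\mathbf 1\{\text{no $s_i$ with $i\le K'$ has an uncrowded level-$b$ ancestor in }t\}.
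\]
Since $g(1-g)^{K'}\le1/(eK')$ for $g\in[0,1]$,
\[
\E Y\le\frac{M_a+\dots+M_b}{eK'}\le\frac{(1-\delta)h_a}{(1-\delta/4)\Delta}\le(1-\delta/4)m .
\]
Changing one $s_i$ changes $Y$ by at most $K^{-3/4}\log^2K$. So McDiarmid's inequality gives $Y\le(1-\delta/8)m$ w.h.p.

Call a level-$b$ node \emph{quiet} if it is uncrowded and lies in at most $m$ small tests that miss all of $s_1,\dots,s_{K'}$. By Markov's inequality, the nodes that are neither crowded nor quiet form a fraction at most $Y/m$. Thus w.h.p.\ a fraction at least $\delta/9$ of level $b$ is quiet.

\emph{Step 2: many quiet nodes belong to $U_a$.} For $K'<i\le K$, let $V_i$ be the set of the $2^{r-1}$ level-$b$ descendants of the sibling of the level-$a$ ancestor of $s_i$. Given $s_1,\dots,s_{K'}$, the sets $V_i$ are independent, and a uniform member of $V_i$ is uniform on level $b$. By Hoeffding's inequality, w.h.p.\ they contain at least $(\delta/10)(K-K')2^{r-1}$ quiet nodes, counted with multiplicity. By the Chernoff bound, w.h.p.\ every small test $t$ satisfies $\sum_i|V_i\cap t|/|V_i|\le2\log^2K$, where $V_i\cap t$ denotes the nodes of $V_i$ lying in $t$.

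Delete the indices $i$ for which $s_i$ shares its level-$(a-1)$ ancestor with another $s_j$, $j\le K$, or with another element of $S$. Their expected number is $\mc O(K^2/2^a)=\mc O(K^{1-\eta})$, so w.h.p.\ there are $o(K)$ of them. The remaining sets $V_i$ are disjoint subsets of $U_a$. Let $X$ be the set of their quiet nodes.

A test of level less than $a$ that contains a node of $U_a$ is truly positive. We conclude that w.h.p.\ $|X|\ge\delta^22^rK/100$, that $|\mc N(x)|\le m$ for all $x\in X$, and that no test belongs to more than $2^r\log^2K$ of the sets $\mc N(x)$ with $x\in X$.

\emph{Step 3: the noise.} Condition on such a sequence $(s_i)$. For $x\in X$, the variable $-\log L(x)$ is a sum of at most $m$ independent terms of mean $\Delta$. Each term has second moment at most $\log^2(1/\rho')+\rho\log^2(1/\rho)=\mc O(\Delta^2)$, by \eqref{eq:Delta}. Since $m\Delta+\delta h_a/4=(1-\delta/4)h_a$, Chebyshev's inequality gives
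\[
\PP(x\text{ is not plausible})=\mc O\Big(\frac{m\Delta^2}{\delta^2h_a^2}\Big)=\mc O\Big(\frac{c_0}{\delta^2\eta}\Big).
\]
This is at most $1/2$ when $c_0$ is small. Nodes with disjoint sets $\mc N(x)$ are plausible independently. The number of plausible nodes in $X$ therefore has mean at least $|X|/2$ and variance at most $|X|(1+m2^r\log^2K)=o(|X|^2)$. It is at least $|X|/3$ w.h.p.
\end{proof}

\subsection{Summary of the lower bound}
\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there are $c_0,c_1>0$ with the following property. Let $r$ be a positive integer with $\Delta r\le c_0\log K$, and take any splitting design with
\[
M\le(1-\delta)\frac{\Gamma}{r\log2}.
\]
For every decoder, the probability that it examines every defective item while examining at most $c_12^rK\log K$ nodes in total is $o(1)$. Likewise, for every fixed choice of the bijections, a level-by-level decoder succeeds at cost at most $c_12^rK\log K$ with probability $o(1)$.
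\end{theorem}
\begin{proof}
Condition on the matrices. Use the previous subsection with $\delta':=\delta/3$ in place of $\delta$ and with $\eta:=\delta'\kappa/4$. By \eqref{eq:Delta}, a small $c_0$ ensures that $r\le\eta\log_2K$, and also $M\le K\log^3K$ for large $K$.

At $a=u\log_2K$ we have $h_a=(2-u)\log K$. Hence
\[
\sum_{a\in I}h_a\ge(\kappa-2\eta-o(1))\frac{\log^2K}{\log2}.
\]
Each test lies in at most $r$ windows, so
\[
\sum_{a\in I\text{ not deficient}}h_a\le\frac{\Delta\,rM}{(1-\delta')eK}\le(1-2\delta')\kappa\frac{\log^2K}{\log2}.
\]
Subtracting, and using $h_a\le\log K$, we find that at least $\delta'\kappa\log_2K$ levels of $I$ are deficient.

Fix a deficient $a$ and put $b=a+r-1$. Since $2^ae^{h_a}=K^2$, inequality \eqref{eq:unexplored} bounds the number of plausible nodes outside $Q_b$ by
\[
2^rK\log K\cdot e^{-\delta'h_a/4}=o(2^rK).
\]
Together with Lemma~\ref{lem:plausible}, this shows that w.h.p.\ either the decoder misses a defective or
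\begin{equation}\label{eq:subtrees}
|Q_b\cap U_a|\ge\delta'^22^rK/400 .
\end{equation}
The error probability is uniform in $a$. By Markov's inequality, w.h.p.\ either the decoder misses a defective or \eqref{eq:subtrees} holds for at least half of the deficient levels.

Every node of $Q_b\cap U_a$ has an examined descendant. That descendant determines $a$, as the level of its highest non-defective ancestor, and hence determines the node. The contributions of different levels therefore add up, giving $D\ge\delta'^3\kappa\,2^rK\log_2K/800$. For a level-by-level decoder they add up because different values of $a$ involve different lists.
\end{proof}

The set $U_a$ is the bottom of at most $K$ subtrees with $r$ levels each. So \eqref{eq:subtrees} says that the decoder must reach a constant fraction of the bottom nodes of $\Omega(K)$ such subtrees. This is the behavior predicted in \cite{LM24}, and it occurs at $\Omega(\log K)$ different levels.

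\section{A matching scheme}\label{sec:upper}
The scheme spends at each level only enough tests to protect the defectives that still share a node with another defective. It is allowed to lose the others. Such a loss is noticed at the next checkpoint, because a node known to be defective is left without descendants, and it is then repaired by exhaustive search.

\subsection{Testing procedure}
Fix small constants $\gamma\in(0,1)$ and $\eta\in(0,\sigma/2)$. Let $r$ be a positive integer with $\Delta r\le c_0\log K$, where $c_0$ will be small in terms of $\gamma$ and $\eta$. All rounds have $K$ tests, so $\zeta=1$ and $q=1/e$.

The \emph{active levels} are $\ell_0,\ell_0+r,\ell_0+2r,\dots$ together with $n$. We put a checkpoint at $\ell_0$, at every $\lfloor\gamma\log_2K/r\rfloor$-th active level after it, and at $n$. There are $\mc O(1/\gamma)$ checkpoints, and consecutive ones are at most $\gamma\log_2K$ levels apart.

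The other active levels are \emph{pruning levels}. Let $\Delta_\eta:=\KL(\rho+\eta\|1-\rho')\le\Delta$. For a pruning level $\ell$ whose preceding checkpoint is $a$, put
\[
m_\ell:=\left\lceil\frac{h_a^++2\gamma\log K}{\Delta_\eta}\right\rceil\ \ge\ \frac{2\gamma r}{c_0}.
\]
Level $\ell$ receives $\lceil\eta m_\ell\rceil$ \emph{coarse rounds} and $\lceil(1+\eta)e\,m_\ell\rceil$ \emph{fine rounds}.

\subsection{Decoding algorithm and analysis}
The decoder is Algorithm~\ref{alg:decode}. The coarse rounds give an approximation $\mc W$ of the defective nodes. The decoder then judges each candidate only by those fine tests that $\mc W$ does not explain.

\begin{algorithm}[htb]
\caption{Decoding with checkpoints}\label{alg:decode}
\begin{algorithmic}[1]
\State Examine level $\ell_0$, and let $R$ be the winners of its checkpoint vote.
\For{each pair of consecutive checkpoints $a<a'$, from the top}
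\State $\mc L:=R$.
\For{each pruning level $\ell$ between $a$ and $a'$, from the top}
\State Examine the set $\mc C$ of level-$\ell$ descendants of $\mc L$.
\State Let $\mc W\subseteq\mc C$ be the winners of the vote in the coarse rounds.
\State Call a fine test of level $\ell$ \emph{clear} if it contains no node of $\mc W$.
\State Discard $v\in\mc C$ if it lies in at least $m_\ell$ clear tests and at most $(\rho+\eta)m_\ell$ of the first $m_\ell$ read $1$.
\State Let $\mc L$ be the set of nodes of $\mc C$ that were not discarded.
\EndFor
\State Examine the level-$a'$ descendants of $\mc L$, and let $R'$ be the winners of the checkpoint vote.
\For{each $u\in R$ with no descendant in $R'$}
\State Examine all level-$a'$ descendants of $u$, and add the winners to $R'$.\label{line:repair}
\EndFor
\State $R:=R'$.
\EndFor
\State \Return $R$
\end{algorithmic}
\end{algorithm}

There are boundedly many passes of the outer loop. It therefore suffices to analyze one pass started from $R=S_a$. A defective item is \emph{lost} in this pass if one of its ancestors is discarded.

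\begin{lemma}\label{lem:lost}
W.h.p.\ at most $K^{1-\gamma}$ items are lost, the pass ends with $R=S_{a'}$, and line~\ref{line:repair} examines at most $K$ nodes in total.
\end{lemma}
\begin{proof}
Condition on everything except the noise of the fine rounds at a pruning level $\ell$. This fixes $\mc C$, $\mc W$ and the clear tests of every node. The tests of a defective node read $1$ independently with probability $1-\rho'$. By the Chernoff bound, such a node is discarded with probability at most $e^{-m_\ell\Delta_\eta}$.

Given $S$, each defective item is therefore lost with probability at most $nK^{-2\gamma}e^{-h_a^+}$. By Markov's inequality, w.h.p.\ at most $K^{1-\gamma}$ items are lost. By \eqref{eq:birthday}, the expected number of lost items that share their level-$a$ ancestor with another defective is at most $nK^{-2\gamma}=o(1)$.

So w.h.p.\ every lost item is the only defective in its level-$a$ ancestor, and all checkpoint votes are right. The nodes searched in line~\ref{line:repair} are then exactly the level-$a$ ancestors of the lost items. The search recovers their defective descendants at a cost of at most $K^{1-\gamma}2^{a'-a}\le K$.
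\end{proof}

\begin{lemma}\label{lem:list}
If $c_0$ is small enough, then w.h.p.\ $|\mc L|\le2K$ throughout the pass.
\end{lemma}
\begin{proof}
Put $\beta:=\eta/20$. Consider a pruning level $\ell$ entered with $|\mc L|\le2K$, so that $|\mc C|\le2^{r+1}K$. Since $m_\ell\ge2\gamma r/c_0$, a small $c_0$ makes each bound of the form $2e^{-cm_\ell}$ below at most $\beta2^{-r}/16$. Here $c>0$ depends only on $\eta$ and $\sigma$.

\emph{Coarse rounds.} The set $\mc C$ is determined by the earlier levels. By \eqref{eq:vote}, each coarse vote is wrong with probability at most $e^{-cm_\ell}$. Apply the Chernoff bound under the two conditionings of Section~\ref{sec:rounds}. Outside an event of probability $e^{-\Omega(K)}$, if the rounds are regular then at most $\beta K/3$ non-defective nodes of $\mc C$ win and at most $\beta K/3$ nodes of $S_\ell$ lose. If also at most $K^{1-\gamma}$ items have been lost, then $\mc W$ and $S_\ell$ differ in at most $\beta K$ nodes.

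\emph{Fine rounds.} Condition on $\mc F$, the earlier levels, the coarse rounds, and the fine placements of $\mc W$. Suppose that the rounds are regular and that $\mc W$ and $S_\ell$ differ in at most $\beta K$ nodes. In each fine round, the clear tests and the truly negative tests then differ in at most $\beta K$ tests. So a fraction at least $1/e-2\beta$ of the tests are clear. Among the clear tests, the fraction that read $1$ is at most
\[
\frac{\rho q_\ell+\beta}{q_\ell-\beta}+o(1)\le\rho+6\beta+o(1)\le\rho+\eta/2 .
\]
The fine placements of the non-defective nodes in $\mc C\setminus\mc W$ are still independent and uniform. Such a node has at least $(1-2e\beta)(1+\eta)m_\ell\ge(1+\eta/2)m_\ell$ clear tests in expectation. Given which of its tests are clear, those tests read $1$ independently, each with probability at most $\rho+\eta/2$. By two applications of Hoeffding's inequality, the node survives with probability at most $2e^{-cm_\ell}$, independently of the other such nodes. Outside an event of probability $e^{-\Omega(K)}$, at most $\beta K$ of them survive.

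The new list then has at most $K+\beta K/3+\beta K\le2K$ nodes. A union bound over the levels, Lemma~\ref{lem:lost} and induction complete the proof.
\end{proof}

\subsection{Summary of the scheme and the optimal trade-off}
\emph{Decoding complexity.} By the two lemmas, w.h.p.\ the output is $S$ and the number of examined nodes is at most $(n/r+2)2^{r+1}K+\mc O(K/\gamma)$. With unit-time hash evaluations, each examined node takes $\mc O(\log N)$ operations.

\emph{Number of tests.} A pruning level $\ell$ has $h_a^+\le h_\ell^++\gamma\log K$. It therefore has at most $(1+2\eta)e(h_\ell^++3\gamma\log K)/\Delta_\eta+\mc O(1)$ rounds. There are at most $n/r$ pruning levels, and comparison with an integral bounds the sum of their $h^+_\ell$ by $(\kappa+o(1))\log^2K/(r\log2)$. Adding the checkpoints,
\[
M\le(1+2\eta)\frac{\Delta}{\Delta_\eta}\Big(1+\frac{3\gamma}{\alpha\kappa}+o(1)\Big)\frac{\Gamma}{r\log2}+\mc O\Big(\frac{K\log K}{\gamma}\Big).
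\]
Subadditivity of the binary entropy function $H_2$ gives $\Delta-\Delta_\eta\le H_2(\eta)+\eta\log(1/\rho')$. By \eqref{eq:Delta}, $\Delta/\Delta_\eta\to1$ as $\eta\to0$, uniformly over the channels considered. Also $K\log K\le c_0\Gamma/(e\kappa r)$. Choosing first $\eta$ and $\gamma$, and then $c_0$, proves the following.

\begin{theorem}\label{thm:upper}
There is $C=C(\alpha)$ such that for every $\delta>0$ there is $c_0>0$ with the following property. For every positive integer $r$ with $\Delta r\le c_0\log K$ and all large $N$, there is a splitting design with
\[
M\le(1+\delta)\frac{\Gamma}{r\log2}
\]
on which Algorithm~\ref{alg:decode} w.h.p.\ outputs $S$ and examines at most $C2^rK\log K$ nodes.
\end{theorem}

We can now combine the two directions.

\begin{theorem}\label{thm:main}
Let $K=\Theta(N^\alpha)$, $\rho'>0$, $\rho+\rho'\le1-\sigma$ and $D=BK\log K$.
\begin{enumerate}
\item[(a)] If $B\to\infty$ and $\Delta\log B=o(\log K)$, then
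\[
M^*(D)=(1+o(1))\,\frac{e\kappa}{\Delta}\cdot\frac{K\log^2K}{\log B}.
\]
\item[(b)] There is a constant $B_0$ such that, uniformly for $B\ge B_0$,
\[
M^*(D)=\Theta\left(K\log N+\frac{K\log^2K}{\log(1/\rho')\,\log B}\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Theorem~\ref{thm:lower} with $r=\lceil\log_2(B/c_1)\rceil$ and Theorem~\ref{thm:upper} with $r=\lfloor\log_2(B/C)\rfloor$. In both cases $r\log2=(1+o(1))\log B$. Then let $\delta\to0$.

(b) Take $\delta=1/2$ and recall \eqref{eq:Delta}. Counting outcomes gives $2^{M^*}\ge\frac12\binom NK$, so $M^*=\Omega(K\log N)$. If $r=\lceil\log_2(B/c_1)\rceil$ satisfies $\Delta r\le c_0\log K$, then Theorem~\ref{thm:lower} gives $M^*=\Omega(\Gamma/\log B)$. Otherwise $\Gamma/\log B=\mc O(K\log K)$, and the counting bound suffices.

For the upper bound, let $c_0$ be the constant of Theorem~\ref{thm:upper} with $\sigma/2$ in place of $\sigma$. If $\Delta\le c_0\log K$, apply that theorem with $r=\min\{\lfloor\log_2(B/C)\rfloor,\lfloor c_0\log K/\Delta\rfloor\}$. Otherwise $\rho'<K^{-c_0}$. In that case the decoder first changes each reading $1$ to $0$ independently with probability $K^{-c_0}$. The resulting channel has false negative probability between $K^{-c_0}$ and $2K^{-c_0}$, so its relative entropy is $\Omega(\log K)$ and at most $c_0\log K$. The choice $r=1$ then uses $\mc O(K\log K)$ tests.
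\end{proof}

\begin{corollary}\label{cor:conj}
The following hold for splitting designs with $K=\Theta(N^\alpha)$.
\begin{enumerate}
\item[(a)] \emph{(The conjecture of Li and Mazumdar.)} Fix a channel with $\rho'>0$. For every $c$ there is $\epsilon>0$ such that, with at most $cK\log N$ tests, every decoder examining at most $K^{1+\epsilon}$ nodes misses a defective w.h.p.
\item[(b)] For a fixed channel with $\rho'>0$, both the lower and the upper limit of $\epsilon M^*(K^{1+\epsilon})/(K\log K)$ as $N\to\infty$ tend to $e\kappa/\Delta$ as $\epsilon\to0$.
\item[(c)] One can have both $M=\mc O(K\log N)$ and $D=\mc O(K\log N)$ if and only if $\rho'\le K^{-\Omega(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use Theorem~\ref{thm:lower} with $\delta=1/2$ and $r=\lfloor\epsilon\log_2K\rfloor$. Its hypotheses hold when $\epsilon$ is small. For (b), use Theorems~\ref{thm:lower} and~\ref{thm:upper} with $r=(1+o(1))\epsilon\log_2K$, which is allowed for each $\delta$ once $\epsilon$ is small. Part (c) is Theorem~\ref{thm:main}(b) with $B$ bounded.
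\end{proof}

\section{The uniform design: exact decoding exponent}\label{sec:uniform}
The designs of \cite{PST23,LM24} use the same number of rounds at every level. For these we can determine the decoding exponent at a fixed number of rounds, rather than only in a limit.

\subsection{Preliminaries}
Fix $\rho,\rho'>0$ with $\rho+\rho'<1$, a real $\zeta>0$ and an integer $d\ge1$. The \emph{uniform design} has $d$ rounds of $w=\lceil\zeta K\rceil$ tests at each level from $\ell_0$ to $n$, and a checkpoint at level $n$. The checkpoint plays the role of the extra levels in \cite{PST23,LM24}. Our lower bound holds whatever tests are used at level $n$.

Recall that $q=e^{-1/\zeta}$. On the symbols $(*,1,0)$, where $*$ stands for an ignored test, define the laws
\[
P_0:=(1-q,\ q\rho,\ q(1-\rho)),\qquad P_1:=(1-q,\ q(1-\rho'),\ q\rho').
\]
Let $\lambda:=\log(P_1/P_0)$, so that $\lambda(*)=0$. For $\mu\in[0,1]$ put
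\[
z(\mu):=\rho^{1-\mu}(1-\rho')^\mu+(1-\rho)^{1-\mu}(\rho')^\mu\le1,\qquad\psi(\mu):=1-q+qz(\mu).
\]
Let $p:=q\rho+(1-q)(1-\rho')$. Our first assumption is
\begin{equation}\label{eq:A1}
d\,\KL(1-\rho'\|p)>\log2 .
\end{equation}
By convexity, it implies $d\,\KL(P_1\|P_0)>\log2$. The convex function $(1-\mu)\log2+d\log\psi(\mu)$ is therefore positive at $0$, and it vanishes at $1$ with positive slope. So there is a unique $\mu\in(0,1)$ with
\begin{equation}\label{eq:mu}
2^{1-\mu}\psi(\mu)^d=1 .
\end{equation}
From now on $\mu$ is this root. Let $P_\mu:=P_0^{1-\mu}P_1^\mu/\psi(\mu)$, and let $I_i:=d\,\KL(P_\mu\|P_i)$ for $i=0,1$. Direct calculation gives $d\,\E_{P_\mu}\lambda=I_0-I_1$ and $(1-\mu)I_0+\mu I_1=-d\log\psi(\mu)$. By \eqref{eq:mu},
\begin{equation}\label{eq:ident}
\log2-I_0=\frac{\mu}{1-\mu}I_1 .
\end{equation}
Our second assumption says that the tree is deep enough to hold the critical burst of noise:
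\begin{equation}\label{eq:A2}
I_1>\frac{\alpha}{1-\alpha}\log2 .
\end{equation}
As $d\to\infty$, we have $\mu\sim\log2/(dq\Delta)$ and $I_1\sim dq\Delta$. Both assumptions thus hold for all large $d$.

\subsection{Decoding procedure and analysis}\label{sec:unifdec}
Fix a small $\eta>0$. The decoder has two phases. We work on the event that all rounds are regular and all checkpoint votes are right.

\emph{Phase one finds most defectives.} By \eqref{eq:A1}, we can choose $\tau\in(p,1-\rho')$ with $d\,\KL(\tau\|p)>\log2$. Cut the levels from $\ell_0$ onwards into blocks of $J:=\lceil\eta\log_2K\rceil$ levels, and search breadth first. At the end of each complete block, keep a node only if at least a fraction $\tau$ of the $dJ$ tests of its ancestors in that block read $1$. Finally, apply the checkpoint vote to the leaves reached.

This finds the set $\widehat S$ of defective items whose paths pass every block, and $\widehat S$ is determined by $\mc F$. Call the other defective items \emph{missed}. By Hoeffding's and Markov's inequalities, w.h.p.\ at most $K^{1-c}$ items are missed, for a constant $c=c(\eta)\in(0,1)$.

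Given $\mc F$, a path that is non-defective throughout a block passes it with probability at most $\exp(-dJ(\KL(\tau\|p)-o(1)))\le2^{-J}$. So the expected number of kept non-defective nodes grows by at most $K2^J$ in each block. W.h.p.\ this phase examines $K^{1+2\eta+o(1)}$ nodes or fewer.

\emph{Phase two finds the rest.} Call a node \emph{known} if it is an ancestor of an item of $\widehat S$. Each of the $d$ tests of an unknown node $v$ gives the symbol $*$ if it contains a known node, and gives its outcome otherwise. The \emph{score} of $v$ is the sum of $\lambda$ over these $d$ symbols, minus $\log2$. Let
\[
\theta:=\frac{(1+\eta)\log K}{1-\mu}.
\]
Start from every unknown node that is at level $\ell_0$ or has a known parent, and search downwards. Abandon a node if some final segment of the path from the starting node to it has total score less than $-\theta$. This is Page's cumulative sum rule \cite{Pag54}. Apply the checkpoint vote to the leaves reached, and output the winners together with $\widehat S$.

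\begin{lemma}\label{lem:work}
W.h.p.\ phase two examines at most $K^{1+(1+\eta)\mu/(1-\mu)+o(1)}$ nodes.
\end{lemma}
\begin{proof}
Condition on $\mc F$, with regular rounds and at most $K^{1-c}$ missed items. In each round, the tests with no known node are the truly negative tests and at most $K^{1-c}$ others. The symbols of non-defective nodes are thus independent, and each satisfies
\[
\E e^{\mu\lambda}\le1-q_\ell+q_\ell z(\mu)+o(1)\le\psi(\mu)+o(1).
\]
Suppose that a non-defective node $v$ is reached and not abandoned. Let $v_0$ be its highest non-defective ancestor of level at least $\ell_0$. Then the segment from $v_0$ to $v$ has total score at least $-\theta$. For a given $v_0$ and segment length $j$, Markov's inequality and \eqref{eq:mu} bound the expected number of such $v$ by
\[
2^j\,e^{\mu\theta}\,2^{-\mu j}(\psi(\mu)+o(1))^{dj}=e^{\mu\theta}K^{o(1)}.
\]
There are $\mc O(Kn)$ choices of $v_0$ and at most $n$ of $j$. Every examined node is one of the $\mc O(Kn)$ starting nodes, or a child of a defective node, or a child of such a $v$. Markov's inequality finishes the proof.
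\end{proof}

\begin{lemma}\label{lem:correct}
W.h.p.\ phase two abandons no defective node.
\end{lemma}
\begin{proof}
Fix $S$ and $x\in S$. Define \emph{ideal} symbols and scores for the ancestors of $x$ by using $*$ whenever a test contains another defective node of the same level. The ideal symbols are independent across rounds. Each is different from $*$ with probability $q'\ge q-o(1)$, so
\[
\E e^{-(1-\mu)\lambda}=1-q'+q'z(\mu)\le\psi(\mu)+o(1).
\]
By Markov's inequality and \eqref{eq:mu}, for any constant $C'$ a given segment has ideal score less than $-\theta+C'$ with probability at most $e^{-(1-\mu)\theta}K^{o(1)}=K^{-1-\eta+o(1)}$. So w.h.p.\ this happens for no $x\in S$ and no segment.

It remains to show that w.h.p., for every $x$, the actual and ideal symbols of the unknown ancestors of $x$ differ in only $\mc O(1)$ places. Let $E_x$ be the set of defective items other than $x$ that are missed or share the level-$\ell_0$ ancestor of $x$. A difference requires an ancestor of $x$ to share a test with a different node of its level that is an ancestor of an item in $E_x$.

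The tests of a defective node read $\xi^1$ regardless of where other nodes are placed. Hence $E_x$ is determined by $\mc F$ with the placements of the ancestors of $x$ omitted. W.h.p.\ every node at level $\ell_0$ contains $\mc O(\log K)$ defectives, and then $|E_x|\le2K^{1-c}$ for all $x$. Condition on $\mc F$ with those placements omitted, and suppose that $|E_x|\le2K^{1-c}$. Each of the at most $dn$ omitted placements falls in such a shared test independently, with probability $\mc O(K^{-c})$. The probability that $\lceil3/c\rceil$ or more do so is at most $K^{-2}$ for large $K$. A union bound over $x$ completes the proof.
\end{proof}

\subsection{Lower bound for every decoder}\label{sec:uniflow}
Fix a small $\eta>0$, and let $a:=\lceil(1+\eta)\log_2K\rceil$. A \emph{stub} is a non-defective node at level $a$ with a defective sibling. By \eqref{eq:birthday}, w.h.p.\ there are $(1-o(1))K$ stubs, and $|S_\ell|=(1-o(1))K$ for all $\ell\ge a$. Condition on an $\mc F$ with these properties and with regular rounds.

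Give each test of a non-defective node the symbol $*$ if the test is truly positive, and its outcome otherwise. At levels $a$ and deeper, these symbols are independent with law $P_0+o(1)$. For a non-defective node $x$ above the leaves, $\log L(x)$ is the sum of $\lambda$ over the symbols of its non-defective ancestors.

We count nodes with large $L(x)$ by the block argument of Biggins \cite{Big77}. Let $H$ be a large constant. Call a run of $H$ consecutive non-defective nodes on a path \emph{favorable} if the sum of $\lambda$ over its $dH$ symbols is at least $H(I_0-I_1-\eta)$. Under $P_\mu$, this sum is within $H\eta/2$ of $H(I_0-I_1)$ with probability at least $1/2$. On that event, the likelihood ratio of $P_0$ to $P_\mu$ is at least $e^{-H(I_0+\eta/2)}$. So for large $H$ and $K$, a given run is favorable with probability at least $e^{-H(I_0+\eta)}$.

Let $j$ be the largest multiple of $H$ not exceeding $(1-\sqrt\eta)\log K/I_1$, and put $b:=a+j$. By \eqref{eq:A2}, $b<n$ when $\eta$ is small. Cut the $j$ levels below the stubs into runs of length $H$. Let $X$ be the set of level-$b$ descendants of stubs all of whose runs are favorable.

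Below each stub, the paths whose runs have all been favorable form a branching process, with an offspring law that depends only on the generation. The number of offspring is at most $2^H$. By \eqref{eq:ident}, its mean is at least $e^{H(\log2-I_0-\eta)}\ge2$ when $\eta$ is small and $H$ is large. The usual variance recursion then shows that the last generation $Z$ satisfies $\mathrm{Var}\,Z\le(\E Z)^2\,4^H\sum_{i\ge0}2^{-i}$. Different stubs are independent, so by Chebyshev's inequality, w.h.p.
\[
|X|\ge\tfrac12K\,e^{j(\log2-I_0-\eta)}.
\]
Every $x\in X$ has $L(x)=\Omega(e^{j(I_0-I_1-\eta)})$, since the stub itself contributes a bounded factor. By \eqref{eq:unexplored}, w.h.p.\ either the decoder misses a defective or
\[
\frac{|X\setminus Q_b|}{|X|}\le K^{\eta-1+o(1)}e^{j(I_1+2\eta)}\le K^{\eta-\sqrt\eta+2\eta/I_1+o(1)}.
\]
The right side is $o(1)$ when $\eta$ is small. In the second case, therefore, \eqref{eq:ident} gives
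\[
D\ge|X\cap Q_b|\ge K^{1+(1-\sqrt\eta)\left(\frac{\mu}{1-\mu}-\frac{\eta}{I_1}\right)-o(1)} .
\]

\subsection{Summary for the uniform design}
Letting $\eta\to0$ in Sections~\ref{sec:unifdec} and~\ref{sec:uniflow} gives the result of this section.

\begin{theorem}\label{thm:uniform}
Let $K=\Theta(N^\alpha)$, and fix $\rho,\rho'>0$ with $\rho+\rho'<1$. Consider the uniform design with parameters $d$ and $\zeta$ satisfying \eqref{eq:A1} and \eqref{eq:A2}, and let $\mu\in(0,1)$ solve \eqref{eq:mu}. For every $\epsilon>0$:
\begin{enumerate}
\item[(a)] some decoder w.h.p.\ outputs $S$ and examines at most $K^{1/(1-\mu)+\epsilon}$ nodes, spending $\mc O(\log N)$ operations on each;
\item[(b)] every decoder that examines at most $K^{1/(1-\mu)-\epsilon}$ nodes misses a defective w.h.p.
\end{enumerate}
\end{theorem}

With $s:=(1-\mu)/\mu$ and $E_0(s):=-(1+s)\,d\log\psi(1/(1+s))$, equation \eqref{eq:mu} reads $E_0(s)=s\log2$. This has the form of the classical equation for the Pareto exponent $s$ of sequential decoding \cite{Sav66,JB67,Ari96}. The largest of $K$ Pareto variables with exponent $s$ is about $K^{1/s}$, and our complexity is $K\cdot K^{1/s}$. The decoder has to pay for the worst burst in every subtree, because it cannot tell in which subtree the burst occurred.

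\section{Conclusions and Remarks}
False negatives force a trade-off on binary splitting that false positives do not. Its source is the set of levels between $\log_2K$ and $2\log_2K$, where the paths of the defectives are still separating. We determined this trade-off up to a constant factor for all false negative rates, and with its leading constant when $B\to\infty$ and $\Delta\log B=o(\log K)$.

For a fixed channel with $\rho'>0$, Theorem~\ref{thm:main}(a) also shows that the least possible value of $M+D$ is $(1+o(1))\Gamma/\log\log K$. The choice $B=\log K/(\log\log K)^2$ attains it, and any smaller value would require $B=\mc O(\log K)$ and hence at least that many tests.

Our complexity measure is the number of examined nodes. The lower bounds are therefore also bounds on running time, while the running times of our decoders carry an extra factor $\mc O(\log N)$. This factor does not affect Corollary~\ref{cor:conj}(a,b) or the exponent in Theorem~\ref{thm:uniform}.

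The lower bounds are statements about binary splitting in the two models of Section~\ref{sec:prelim}, and not about all of group testing. They do not cover designs that combine several trees, or decoders that can invert the hash functions, or backtracking decoders on designs in which the tests of a node depend on those of its ancestors. Within splitting designs, we have not determined the leading constant of $M^*(K^{1+\epsilon})$ at a fixed $\epsilon$, where the capacity of the channel should also enter.

\end{document}
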